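\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Rates of Adaptive \\
Group Testing in the Linear Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aldridge found the number of tests that a binary splitting algorithm uses when a constant fraction $p$ of the items are defective. For $p\le 1/2$ its rate exceeds 0.9 with zero error and 0.95 with small error. We derive both of his theorems from one formula, for the cost of finding the next defective. Dropping a floor from this formula gives the zero-error theorem, and the law of large numbers gives the small-error theorem. We also prove the two numerical bounds by hand, with the sharp constants 0.9024\ldots\ and 0.9594\ldots
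\end{abstract}

\section{Introduction}

In group testing we have $n$ items, of which $k$ are defective, and we must find out which. A test takes a pool of items and reports whether the pool contains a defective. The problem goes back to Dorfman's scheme for screening blood samples \cite{dorfman}; see \cite{survey} for a survey.

Our testing is \emph{adaptive}, so each pool may be chosen in the light of earlier results. We work in the \emph{linear regime}, where a number $p\in(0,1)$ is fixed as $n\to\infty$. There are two models.
\begin{itemize}
\item \emph{Combinatorial zero-error testing:} Here $k/n\to p$, and the answer must be right for every defective set of size $k$.
\item \emph{Probabilistic small-error testing:} Here the items are independently defective with probability $p$, and the chance of a wrong answer must tend to $0$.
\end{itemize}

In either model, counting shows that asymptotically $H(p)n$ tests are needed, where $H$ is the binary entropy. Aldridge \cite{aldridge} gave explicit formulas for the number of tests used by an algorithm in the style of Hwang \cite{hwang}. For $p\le\frac12$, they show that
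\begin{itemize}
\item fewer than $1.11H(p)n$ tests suffice for zero error (Theorem \ref{thm:zero});
\item fewer than $1.05H(p)n$ tests suffice for small error (Theorem \ref{thm:small}).
\end{itemize}

The zero-error proof in \cite{aldridge} is already a short count. Most of the work goes into the small-error theorem, and we know of no other proof of it. That proof finds the expected number of tests in one pass of the algorithm and the expected number of items classified in the pass. It relates their ratio to the expected total by a recursion. It then compares runs of the algorithm on inputs that differ in one item, in order to apply McDiarmid's inequality.

We cut the run at the defectives instead of at the passes. The total number of tests is then squeezed between two partial sums of a single i.i.d.\ sequence, and the law of large numbers gives its value and its concentration together. The count of classified items, the recursion, the comparison of runs and McDiarmid's inequality all drop out. The whole argument is Lemma \ref{lem:gap} and Section \ref{sec:lln}. The numerical bounds, which \cite{aldridge} supports by plotting the formulas, are proved separately in Sections \ref{sec:num0} and \ref{sec:num1}.

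The ingredients come from run-length coding. The cost in Lemma \ref{lem:gap} is the length of a Golomb codeword \cite{golomb}. Its mean and the best choice of its parameter were found by Gallager and Van Voorhis \cite{GVV}; see also \cite{ZP2}. The closest earlier work is that of Wolf \cite{wolf} and of Zaman and Pippenger \cite{ZP1}, who used these codes to study the \emph{expected} cost of nested group testing. Aldridge notes the apparent equivalence of his algorithm to theirs, but does not use it for the small-error result. Our contribution is to apply the correspondence to each individual defective set, which makes a separate concentration argument unnecessary. We prove every fact about the codes that we use.

\section{Definitions and main results}

Logarithms are to base $2$, and $q=1-p$. As in \cite{aldridge}, an algorithm that uses $T$ tests has \emph{aspect ratio} $A=T/n$ and \emph{rate} $H(p)/A$.

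\begin{definition}
Aspect ratios up to $A$, and rates up to $H(p)/A$, are \emph{zero-error achievable} if, for each $A'>A$ and all large $n$, some algorithm with at most $A'n$ tests always finds the defective set in the combinatorial model. They are \emph{small-error achievable} if, for each $A'>A$, some algorithm with at most $A'n$ tests finds it with probability tending to $1$ in the probabilistic model.
\end{definition}

Parts (i) below are Theorems 2 and 3 of \cite{aldridge}, for the same algorithm.\footnote{The word ``nonadaptive'' in those statements is a slip for ``adaptive''. The condition $p\le\frac12$ in the zero-error theorem is implicit there, since it is what makes $m$ a positive integer.} Parts (ii) give the factors $1.11$ and $1.05$.

\begin{theorem}\label{thm:zero}
Let $0<p\le\frac12$, let $m$ be the largest power of $2$ not exceeding $1/p-1$, and put
\[ A_0=\frac1m+\Big(1+\log m-\frac1m\Big)p . \]
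\begin{enumerate}
\item[(i)] With Algorithm \ref{alg}, aspect ratios up to $A_0$ are zero-error achievable.
\item[(ii)] We have $H(p)/A_0\ge\frac54\log5-2=0.9024\ldots$, with equality at $p=\frac15$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:small}
Let $0<p<1$ and
\begin{equation}\label{eq:m}
m=\left\lceil-\frac{\log(1+q)}{\log q}\right\rceil .
\end{equation}
Write $m=2^a+b$ with $0\le b<2^a$, and put
\[
A_1=\frac{q^m+(1-q^{m-2b})(a+1)+(q^{m-2b}-q^m)(a+2)}
{mq^m+\frac1p\big(1+mq^{m+1}-(m+1)q^m\big)} .
\]
\begin{enumerate}
\item[(i)] With Algorithm \ref{alg}, aspect ratios up to $A_1$ are small-error achievable.
\item[(ii)] Let $p^*=(3-\sqrt5)/2$. If $p\le\frac12$, then $H(p)/A_1\ge H(p^*)=0.9594\ldots$, with equality at $p=p^*$.
\end{enumerate}
\end{theorem}

The numerator of $A_1$ equals $(a+1)(1-q^m)+q^{m-2b}$, and the denominator equals $(1-q^m)/p$. We may therefore work with the shorter form
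\begin{equation}\label{eq:A1}
A_1=p\Big(a+1+\frac{q^{m-2b}}{1-q^m}\Big).
\end{equation}

\section{Algorithm}

The algorithm moves through the items in order. It uses binary splitting, due to Sobel and Groll \cite{sobel}, to locate the first defective in a positive pool.

\begin{algorithm}\label{alg}
Fix $m=2^a+b$ with $0\le b<2^a$. While at least $m$ items are unclassified, test the first $m$ of them as one pool.
\begin{enumerate}
\item If the pool is negative, classify its items as nondefective.
\item If it is positive, cut it into $2^a$ consecutive blocks: $m-2b$ single items followed by $b$ pairs. Find the first block containing a defective by halving the list of blocks $a$ times, each time testing the first half. If that block is a pair, test its first item. This identifies the first defective in the pool. Classify it and the items before it, and leave the later items unclassified.
\end{enumerate}
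Finally, test the remaining items one by one.
\end{algorithm}

\smallskip

The output is always correct. This is Algorithm 5 of \cite{aldridge} with its Huffman tree written out: the first $a$ bits of a codeword name a block, and a further bit separates a pair.

Let $T$ be the number of tests used. To count them, continue the items $1,\dots,n$ with imaginary items $n+1,n+2,\dots$, in any way that includes infinitely many defectives. The \emph{gap} $g_i\ge0$ is the number of consecutive nondefectives immediately before the $i$th defective. As before, $k$ is the number of defectives among the first $n$ items.

\begin{lemma}\label{lem:gap}
Put
\[ \ell(g)=a+1+\Big\lfloor\frac{g+2b}{m}\Big\rfloor . \]
Then, with an empty sum read as $0$,
\[ \sum_{i=1}^{k-m}\ell(g_i)\ \le\ T\ \le\ m+\sum_{i=1}^{k+1}\ell(g_i). \]
\end{lemma}

\begin{IEEEproof}
Run the algorithm on the infinite sequence. Whenever it finds a defective, it starts afresh at the next item. Suppose that the coming gap is $g=jm+r$, with $0\le r<m$. Finding the next defective takes $j$ negative pools, one positive pool and $a$ halvings. It takes one more test exactly when the defective lies in a pair, that is, when $r+2b\ge m$. As $r+2b<2m$, the total is $\ell(g)$.

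The real run agrees with the infinite one until fewer than $m$ real items are unclassified. By then it has found at least $k-m$ defectives and has not found the $(k+1)$th. It ends with fewer than $m$ further tests.
\end{IEEEproof}

\section{Worst-case analysis and zero-error rate}

\subsection{Number of tests}

\begin{IEEEproof}[Proof of Theorem \ref{thm:zero}(i)]
Here $m=2^a$ and $b=0$. Make item $n+1$ defective, so that $g_1+\dots+g_{k+1}=n-k$. Dropping the floor in Lemma \ref{lem:gap} gives, for every defective set of size $k$,
\[ T\le m+(a+1)(k+1)+\frac{n-k}{m} . \]
Divided by $n$, this bound tends to $(a+1)p+q/m=A_0$.
\end{IEEEproof}

\subsection{The rate exceeds 0.9}\label{sec:num0}

\begin{IEEEproof}[Proof of Theorem \ref{thm:zero}(ii)]
Let $c=\frac54\log 5-2$. The value $m=2^a$ is used for $1/(2m+1)<p\le1/(m+1)$. On this interval $A_0$ is affine, so $H(p)-cA_0$ is concave, and it is enough to check that it is nonnegative at the two ends.

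These are $p=1/(r+1)$ with $r=2^j$ and $j\in\{a,a+1\}$. At both, $A_0/p=a+1+r/m=j+2$, and so
\[ \frac{H(p)}{A_0}=\frac{j+(r+1)\log(1+1/r)}{j+2}. \]
For $j=0,1,2,3$ the values are $1$, $0.918\ldots$, $c$ and $0.905\ldots$ respectively. For $j\ge4$, the inequality $\ln(1+1/r)\ge1/(r+1)$ shows that the value is at least
\[ \frac{j+\log e}{j+2}\ge\frac{4+\log e}{6}>0.907>c . \]
The case $j=2$ is $p=\frac15$.
\end{IEEEproof}

\section{Typical-case analysis and small-error rate}

\subsection{Number of tests}\label{sec:lln}

\begin{IEEEproof}[Proof of Theorem \ref{thm:small}(i)]
Take one infinite sequence of items, independently defective with probability $p$, and for each $n$ let the first $n$ be the real ones. The gaps are i.i.d., with $\mathbb P(g_i\ge t)=q^t$ for integers $t\ge0$. Hence the costs $\ell(g_i)$ are i.i.d., with mean
\begin{align}
L_m&=a+1+\sum_{j\ge1}\mathbb P(g_1\ge jm-2b)\notag\\
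&=a+1+\frac{q^{m-2b}}{1-q^m}. \label{eq:L}
\end{align}
By the strong law of large numbers, almost surely both
\[ \frac kn\to p \qquad\text{and}\qquad \frac1N\sum_{i=1}^N\ell(g_i)\to L_m \]
as $n,N\to\infty$. On this event, both bounds in Lemma \ref{lem:gap} are $(pL_m+o(1))n$. So $T/n\to pL_m$ almost surely, and $pL_m=A_1$ by \eqref{eq:A1}.

Given $A'>A_1$, allow the algorithm $\lfloor A'n\rfloor$ tests, and guess if it has not finished. The error probability is at most $\mathbb P(T>A'n)$, which tends to $0$.
\end{IEEEproof}

The limit $T/n\to pL_m$ holds for every fixed $m$. Since $T\le(a+2)n$, bounded convergence also gives the average-case result $\mathbb E\,T/n\to pL_m$ of \cite{aldridge}.

The exponential decay of the error probability obtained in \cite{aldridge} is not lost either. Let $\epsilon>0$ and $N=\lceil(p+\epsilon)n\rceil$. Lemma \ref{lem:gap} gives $T\le m+(L_m+\epsilon)N$ unless $k\ge N$ or $\sum_{i\le N}\ell(g_i)>(L_m+\epsilon)N$. As $k$ is binomial and $\ell(g_1)$ has a geometric tail, Chernoff's bound makes both events exponentially unlikely.

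\subsection{The rate exceeds 0.95}\label{sec:num1}

The idea is that, for a suitable power of $2$, every test is close to a fair coin toss and so yields at least $H(p^*)$ bits. The constant is familiar in source coding: an excess of up to $4.2\%$ over the entropy is reported for Golomb--Rice coders in \cite{CM}. Choosing the power of $2$ by the golden ratio, as we do below, is also known there \cite{kiely}, and the independence of the binary digits of a geometric variable is classical.

\begin{IEEEproof}[Proof of Theorem \ref{thm:small}(ii)]
We first check that the choice \eqref{eq:m} minimises $L_m$. By \eqref{eq:L},
\[ L_m=a+1+\frac{q^{2^{a+1}}}{q^m(1-q^m)} \]
for $2^a\le m<2^{a+1}$, and substitution shows that this remains true at $m=2^{a+1}$. With $u=q^m$ and $v=q^{m+1}$, it follows that $L_{m+1}-L_m$ has the sign of
\[ u(1-u)-v(1-v)=(u-v)(1-u-v), \]
which is the sign of the increasing quantity $1-q^m(1+q)$. So $L_m$ is least at the first $m$ with $q^m(1+q)\le1$, and this is \eqref{eq:m}. It is therefore enough to find any $m$ for which $H(p)/p\ge H(p^*)L_m$.

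Let $m=2^a$ be the least power of $2$, with $a\ge0$, such that $q^m\le1-p^*$. Since $q\ge\frac12$ and $(1-p^*)^2=p^*$, we have
\begin{equation}\label{eq:bal1}
p^*\le q^m\le1-p^* .
\end{equation}
For $0\le i<a$ we have $q^{2^i}>1-p^*$, so
\begin{equation}\label{eq:bal2}
\frac12\le\frac1{1+q^{2^i}}\le\frac1{2-p^*}=1-p^* .
\end{equation}

A geometric variable $g$ with $\mathbb P(g=t)=(1-x)x^t$ has entropy $h(x)=H(x)/(1-x)$. For $s\in\{0,1\}$,
\[ \mathbb P(g=2t+s)=\frac{x^s}{1+x}\cdot(1-x^2)x^{2t}. \]
Thus the parity of $g$ is independent of $\lfloor g/2\rfloor$, and $h(x)=H\big(1/(1+x)\big)+h(x^2)$. Applying this $a$ times to $h(q)=H(p)/p$ gives
\[ \frac{H(p)}p=\sum_{i=0}^{a-1}H\Big(\frac1{1+q^{2^i}}\Big)+\frac{H(q^m)}{1-q^m}. \]
By \eqref{eq:bal1} and \eqref{eq:bal2}, each binary entropy on the right is at least $H(p^*)$. Hence
\[ \frac{H(p)}p\ge H(p^*)\Big(a+\frac1{1-q^m}\Big)=H(p^*)L_m , \]
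as required. At $p=p^*$, formula \eqref{eq:m} gives $m=1$, so $A_1=1$ and equality holds.
\end{IEEEproof}

\end{document}
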